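# The Cost of a Breakpoint in Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Monteiro showed that the function $\varphi(\lambda)=\min\{c^Tx\mid Ax=b+\lambda\bar b,\ x\ge0\}$ can be computed in time $O(kZ)$, where $k$ is its number of linear pieces and $Z$ is the cost of one linear program. We prove that, under the Strong Exponential Time Hypothesis (SETH), neither exponent in this bound can be lowered. For all rational $\gamma,\varepsilon>0$ there is a constant $m$ such that nondegenerate problems with $m$ rows, $n$ columns and $k\le n^\gamma$ cannot be solved in time $O(n^{1+\gamma-\varepsilon})$, although $Z=O(n)$. The same exponent holds for minimum cost flow curves, under a weaker hypothesis on circuit satisfiability. This follows from the construction of networks whose breakpoints spell out the truth table of a given circuit. Conversely, apart from an additive polynomial term, every nondegenerate problem can be solved with $O(n^{1+\varepsilon}+m^2)$ arithmetic operations per breakpoint.

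**Key Words.** Parametric linear programming, Optimal partitions, Output-sensitive algorithms, Conditional lower bounds, Minimum cost flow.

## 1. Introduction

This paper concerns the time needed to solve the family of linear programming (LP) problems

$$(P_\lambda)\qquad \varphi(\lambda)=\min\{c^Tx\mid Ax=b+\lambda\bar b,\ x\ge0\},\qquad\lambda\in\mathbf R,$$

where $A$ has $m$ rows and $n$ columns. The function $\varphi$ is convex and piecewise linear. Its number $k$ of pieces may be small or exponentially large, so running times are naturally expressed in terms of $k$.

On nondegenerate problems, the method of Gass and Saaty [10] spends one pivot, or $O(mn)$ operations, on each breakpoint. Adler and Monteiro [1, Theorem 4.2] replaced bases by optimal partitions and obtained the bound $O(kZ)$ for all problems, where $Z$ is the cost of one LP problem of the same dimension. The method of Eisner and Severance [8] gives a bound of the same form for parametric objective functions. The LP problems solved by these methods share their data, and one might hope that, after enough preprocessing, each could be solved much faster than a fresh problem.

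Earlier lower bounds do not decide this question. The examples of Zadeh [22], Murty [17], Amenta and Ziegler [2], and Black and Xue [3] concern the number of breakpoints or pivots. Disser and Skutella [7] showed that several questions about the solution path are NP-hard. All of this is compatible with a running time that is nearly linear in $k$, plus a polynomial in the input size. In constant dimension, the closest result is that of Saha, Xu, and Ye [18], who derive from SETH nearly quadratic lower bounds for inner product problems on two explicit lists of vectors. We use their main lemma. In our setting $k$ may be any power of the input size, so one of the lists has to be generated by the linear program itself.

We prove three results.

(i) Under SETH, the bound $kZ$ admits no polynomial improvement, for any polynomial growth rate of $k$ and after any polynomial amount of preprocessing. This holds for nondegenerate problems with a constant number of rows, where $Z=O(n)$ by [16]. The constant depends on the improvement to be excluded.

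(ii) The parities of the breakpoints of a minimum cost flow curve can list the truth table of any circuit, in a network whose number of arcs is linear in the circuit size. Hence $kZ$ is also optimal for networks, unless circuit satisfiability can be decided exponentially faster than by exhaustive search.

(iii) Nondegenerate problems can be solved with $O(k(n^{1+\varepsilon}+m^2))$ operations plus polynomial time. Thus, when $m$ is a small power of $n$ and $k$ is large, a breakpoint costs less than one reading of $A$. For nondegenerate problems with $m\le\sqrt n$, the optimal exponent of $n$ in the cost of a breakpoint is therefore $1$, assuming SETH.

The lower bounds apply even if only $\varphi$ is to be output, without solutions or partitions.

Section 2 fixes the terminology and collects the results that we quote. Sections 3, 4, and 5 prove (i), (ii), and (iii), respectively. Section 6 contains some remarks.

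## 2. Definitions and Background Results

**2.1. Tracing the Optimal Value.** The dual of $(P_\lambda)$ is

$$(D_\lambda)\qquad\max\{(b+\lambda\bar b)^Ty\mid A^Ty\le c\}.$$

All data are integers of at most $\ell$ bits. We consider instances for which $\varphi$ is finite exactly on an interval $[\alpha,\beta]$ with $\alpha<\beta$. This interval may be unbounded, and its finite endpoints count as breakpoints. To *trace* an instance is to list, from left to right, the breakpoints of $\varphi$ and its $k$ affine pieces. Time is measured on a random access machine with words of logarithmic length. Logarithms are to base 2.

**2.2. Optimal Partitions and Nondegeneracy.** For $\lambda\in[\alpha,\beta]$, let $B(\lambda)$ consist of the indices $j$ such that $x_j>0$ in some optimal solution of $(P_\lambda)$. By strict complementarity, these are the indices of the constraints that are tight at every optimal solution of $(D_\lambda)$.

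**PROPOSITION 2.1** [1, Section 3]. *The set $B(\lambda)$ is constant in the interior of each piece, and there it contains the corresponding sets at the finite ends of the piece. A point $\lambda$ is a breakpoint if and only if $\bar b\notin\mathrm{range}(A_{B(\lambda)})$.*

An instance is *nondegenerate* if the columns of $A_{B(\lambda)}$ are always linearly independent, with $|B(\lambda)|=m-1$ at breakpoints and $|B(\lambda)|=m$ elsewhere. A basis is *optimal at* $\lambda$ if it is feasible for both $(P_\lambda)$ and $(D_\lambda)$.

**2.3. Satisfiability.** A *$w$-formula* is a conjunction of clauses with at most $w$ literals each. SETH [12] asserts that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-formulas in $R$ variables cannot be decided in time $O(2^{(1-\delta)R})$. The sparsification lemma gives the following consequence.

**PROPOSITION 2.2** [13]. *Assume SETH. For every $\delta>0$ there are integers $w\ge2$ and $\kappa$ such that satisfiability of $w$-formulas with $R$ variables and at most $\kappa R$ clauses cannot be decided in time $O(2^{(1-\delta)R})$.*

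**2.4. Codes for Orthogonality.** An *$(h,d,q)$-code* consists of maps $u,v:\{0,1\}^h\to\{0,\dots,q-1\}^d$ and a set $V\subseteq\{0,\dots,q-1\}$ such that, for all $x,z\in\{0,1\}^h$,

$$u(x)^Tv(z)<q,\qquad\text{and}\qquad u(x)^Tv(z)\in V\iff x^Tz=0.$$

**PROPOSITION 2.3** [18, Lemma 3.1]. *There are constants $K_0,L_0,w_0$ such that, for all integers $s\ge1$ and $L\ge L_0$, an $(sL,\ w_0L,\ \lceil L^{K_0s\sqrt L}\rceil+1)$-code exists.*

We need codes that can be computed. For completeness, we obtain them from this existence statement by the Chinese remainder recursion of Chen [6].

**LEMMA 2.1.** *For every $\eta>0$ there is a $d$ such that, for all large $h$, there is an $(h,d,q)$-code with $q\le2^{\eta h}$ for which $u$, $v$, and membership in $V$ can be evaluated in time $2^{o(h)}$.*

**PROOF.** Suppose that an $(h',d,q)$-code is given, with $q\ge d$ so large that $[q,q^2]$ contains $q$ primes. For $s\le q$, choose distinct primes $p_1,\dots,p_s$ in this interval. Map $(x^1,\dots,x^s)$ to the vector with entries in $[0,\prod p_j)$ that is congruent to $u(x^j)$ modulo $p_j$ for each $j$, and do the same for $v$. The new inner product is less than $dq^{4s}\le q^{5s}$, and its residue modulo $p_j$ is $u(x^j)^Tv(z^j)$. Accepting the integers all of whose residues lie in $V$ gives an $(sh',d,q^{5s})$-code.

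Let $a=\lceil50/\eta\rceil$, $e=\lceil\log\log h\rceil$, and $q_0=2^e$. Proposition 2.3 with a large constant $L$ yields an $(ae,d,q_0)$-code, where $d$ depends only on $a$. Since $2^{ae}=(\log h)^{O(1)}$, exhaustive search finds one in time $2^{(\log h)^{O(1)}}$.

Apply the construction above with $s=q_0$. The resulting code has length $h_1=aeq_0=(\log h)^{O(1)}$ and third parameter $q_1=2^{5h_1/a}\ge h$. Apply it again with $s=\lceil h/h_1\rceil$. The length is now between $h$ and $2h$, and the third parameter is at most $2^{50h/a}\le2^{\eta h}$. Arguments of length $h$ are padded with zeros. Finding the primes and evaluating the code take time polynomial in $q_1=2^{o(h)}$. □

## 3. A Lower Bound for a Fixed Number of Rows

The main result of this section is the following.

**THEOREM 3.1.** *Assume SETH, and let $\gamma,\varepsilon>0$ be rational. There is an $m$ such that no algorithm that traces all nondegenerate instances with $m$ rows runs in time $n^{1+\gamma-\varepsilon}\ell^{O(1)}$ on those with $k\le n^\gamma$. Instances with $\ell=O(\log n)$ suffice.*

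The proof has three parts. We first make the dual optimal solution follow a prescribed polygonal curve (Lemma 3.1). We then show that $\varphi$ detects whether this curve violates one of a list of further inequalities (Lemma 3.2). Finally, we make the curve run through all assignments to some variables of a formula, while the further inequalities represent the assignments to the others (Lemma 3.3).

A *table* is a continuous piecewise linear function $\mathbf R\to\mathbf R$ that is integral on the integers and has finitely many kinks, all at integers. A *chain* in $\mathbf R^m$, $m\ge2$, consists of convex tables $f_i$ and integral linear forms $L_i(y_0,\dots,y_{i-1})$ for $1\le i<m$. Its *curve* $\Gamma(\tau)$, $\tau\in\mathbf R$, is defined by $y_0=\tau$ and $y_i=f_i(L_i(y))$. Its polyhedron is

$$P_0=\{y\mid y_i\ge f_i(L_i(y)),\ 1\le i<m\},$$

written with one integral inequality for each piece of each $f_i$. This is a variant of the deformed products of [2].

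We also allow further integral inequalities, called *tests*. Let $P=\{y\mid A^Ty\le c\}$ be defined by the chain inequalities and the tests together. Suppose there are $n$ inequalities in all, with coefficients of absolute value at most $U$. Put

$$\Delta=m!\,U^m,\qquad W=(m+1)\Delta n^m+1,\qquad \bar b^Ty=y_0,\qquad b^Ty=-\sum_{i=1}^{m-1}W^{m-i}y_i.$$

**LEMMA 3.1.** *The point $\Gamma(\tau)$ is the unique maximizer of $b^Ty$ over $\{y\in P_0\mid y_0=\tau\}$.*

**PROOF.** For $y$ in this set, let $e=y-\Gamma(\tau)$ and $\sigma_i=y_i-f_i(L_i(y))\ge0$. Then $e_0=0$ and $|e_i-\sigma_i|\le U\sum_{j<i}|e_j|$. Write $\|e\|=\sum_{i\ge1}W^{m-i}|e_i|$. Since $W\ge3U+1$,

$$\|e-\sigma\|\le\frac U{W-1}\|e\|\le\frac13\|e\|.$$

Therefore $-b^Te\ge\|\sigma\|-\|e-\sigma\|\ge\|e\|-2\|e-\sigma\|\ge\|e\|/3$. □

**LEMMA 3.2.** *Suppose that the chain inequalities have rank $m$, that $P\ne\varnothing$, and that $\Gamma$ has $K$ corners. Define*

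$$p_j=\sum_{i=0}^m(jW)^i\quad(1\le j\le n),\qquad D=(m+1)\Delta p_n+1,\qquad\tilde c=Dc+p.$$

*Let $\tilde I$ be the instance $(A,b,\bar b,\tilde c)$, and let $\tilde I_0$ result from deleting its test columns. Denote their optimal values by $\tilde\varphi$ and $\tilde\varphi_0$. Then:*

(a) *Both instances are nondegenerate, and $\tilde\varphi_0$ has at most $4^mK$ pieces.*

(b) *If every test holds strictly on all of $\Gamma$, then $\tilde\varphi=\tilde\varphi_0$.*

(c) *If some point of $\Gamma$ violates a test, then $\tilde\varphi\ne\tilde\varphi_0$.*

**PROOF.** Let $I$ and $I_0$ be the same instances with $c$ in place of $\tilde c$, with optimal values $\varphi$ and $\varphi_0$. By LP duality, $\varphi$ is the conjugate of the polyhedral convex function $\psi(\tau)=\min\{-b^Ty\mid y\in P,\ y_0=\tau\}$. Likewise $\varphi_0$ is the conjugate of the function $\psi_0$ defined from $P_0$. By Lemma 3.1, all dual optimal solutions of $I_0$ lie on $\Gamma$, and

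$$\varphi=\varphi_0\iff\psi=\psi_0\iff\Gamma\subseteq P.\tag{3.1}$$

If $\psi_0$ were affine, the uniqueness in Lemma 3.1 would make $\Gamma$ a line in $P_0$, contrary to the rank assumption. So $I_0$, and hence $I$, is primal feasible on an interval of positive length. Replacing $c$ by $\tilde c$ does not change these intervals. It also preserves dual feasibility, since $p>0$.

We next compare the bases for $c$ and $\tilde c$. We use the fact that a nonzero integral polynomial whose coefficients are less than $W$ in absolute value does not vanish at $W$. For a basis $B$ and $j\notin B$, the reduced cost of column $j$ is $g^Tc/\det A_B$. Here $g\ne0$ is an integral vector, independent of $c$, supported on $B\cup\{j\}$, with entries at most $\Delta$ in absolute value. By the Vandermonde determinant, the sums $\sum_l g_ll^i$, $0\le i\le m$, are not all zero. Each is less than $W$ in absolute value, so $0<|g^Tp|<D$. Thus $g^T\tilde c$ is nonzero, and it has the sign of $g^Tc$ whenever $g^Tc\ne0$. In particular,

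$$\text{a basis optimal at }\lambda\text{ for }\tilde I\text{ (or }\tilde I_0\text{) is optimal at }\lambda\text{ for }I\text{ (or }I_0\text{).}\tag{3.2}$$

To prove (a), consider either perturbed instance. Since nonbasic reduced costs are nonzero, $B(\lambda)$ is contained in every basis optimal at $\lambda$, and so its columns are independent. These columns and $\bar b$ span a subspace containing $b$. If this subspace were proper, it would lie in a hyperplane spanned by $\bar b$ and $m-2$ columns. That hyperplane has an integral normal $r\ne0$ with $r_0=0$ and $|r_i|\le\Delta$. But then $r^Tb=-\sum r_iW^{m-i}\ne0$, a contradiction. The subspace is therefore $\mathbf R^m$, and Proposition 2.1 gives nondegeneracy.

Distinct pieces of $\tilde\varphi_0$ have distinct optimal bases. By (3.2), each of these bases defines a vertex of $P_0$ on $\Gamma$, which must be a corner of $\Gamma$. At most $2m$ chain inequalities are tight at any point, so there are at most $4^mK$ such bases.

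In case (b), we have $\varphi=\varphi_0$ by (3.1). Hence the dual optimal solutions of $I$ lie on $\Gamma$, where no test is tight. By (3.2), an optimal basis of $\tilde I$ contains no test column, and so it is optimal for $\tilde I_0$. The domains agree as well, which proves (b).

For (c), suppose that $\tilde\varphi=\tilde\varphi_0$, and let $\lambda$ be interior to a piece. The primal optimal solution of $\tilde I$ is unique, so it coincides with that of $\tilde I_0$. Its support is thus an optimal basis of $\tilde I$ without test columns, and (3.2) gives $\varphi(\lambda)=\varphi_0(\lambda)$. By continuity $\varphi=\varphi_0$, and then $\Gamma\subseteq P$ by (3.1). □

The next lemma uses two devices of Williams: splitting the variables to turn satisfiability into orthogonality [19], and squaring to turn an equation into a linear inequality [21].

**LEMMA 3.3.** *Fix integers $t\ge w\ge2$ and $\kappa$, and a rational $\mu\in(0,1)$. There is an $m$ with the following property. Let a $w$-formula with $R$ variables and at most $\kappa R$ clauses be given, where $R$ is large, and put $Q=2^{\lfloor\mu R/t\rfloor}$ and $N=2^{(1-\mu)R}$. In time $(Q^w+NQ)2^{o(R)}$ one can construct a chain in $\mathbf R^m$ and a set of tests such that:*

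(a) *There are $O(Q^w)$ chain inequalities and $O(NQ)$ tests, and $U=2^{O(R)}$.*

(b) *The assumptions of Lemma 3.2 hold with $K=O(Q^{t+w})$.*

(c) *If the formula is unsatisfiable, all tests hold strictly on $\Gamma$. Otherwise some point of $\Gamma$ violates a test.*

**PROOF.** *The formula.* Choose $t$ disjoint groups of $\log Q$ variables. An assignment to them is a vector of digits $\xi=(\xi_0,\dots,\xi_{t-1})\in\{0,\dots,Q-1\}^t$. There are $O(N)$ assignments $z$ to the remaining variables. Let $T$ range over the $J=\binom tw$ sets of $w$ groups. For $T=\{j_1<\dots<j_w\}$, put $\theta_T=\sum_iQ^{i-1}\xi_{j_i}$. Allot each clause to one set $T$ that includes all the groups it meets.

Let $\chi_T(\theta_T)\in\{0,1\}^{\kappa R}$ indicate the clauses allotted to $T$ in which $\xi$ makes no literal true. Let $\chi(z)$ indicate the clauses in which $z$ makes no literal true. Then $(\xi,z)$ satisfies the formula if and only if $\chi_T(\theta_T)$ is orthogonal to $\chi(z)$ for every $T$.

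Take a $(\kappa R,d,q)$-code from Lemma 2.1, with the constant $\eta$ so small that $q^J\le Q$. For each $z$ and each $\nu=(\nu_T)\in V^J$, define the nonnegative integer

$$E_{z,\nu}(\xi)=\sum_T\Big(u(\chi_T(\theta_T))\cdot v(\chi(z))-\nu_T\Big)^2.\tag{3.3}$$

The formula is satisfiable if and only if some $E_{z,\nu}(\xi)$ is zero.

*The chain.* Separating the positive and negative changes of slope writes any table $f$ as $f^+-f^-$, where $f^+$ and $f^-$ are convex tables whose kinks are kinks of $f$. To *evaluate* $f$ at a linear form $L$ in the existing coordinates, we append the two coordinates $f^+(L)$ and $f^-(L)$. Their difference is a linear form that equals $f(L)$ on $\Gamma$. The tables below are specified on a range of integers, interpolated linearly, and extended by constants. Starting from $y_0$, we make the following evaluations.

1. For $j=t-1,\dots,0$, evaluate $\xi_j=S_j(y_0-\sum_{i>j}Q^i\xi_i)$, where $S_j(a)=\lfloor a/Q^j\rfloor$ for $0\le a<Q^{j+1}$. This table has at most $2Q$ kinks. On $\Gamma$ we always have $\xi_j\in[0,Q-1]$. If $\tau\in\{0,\dots,Q^t-1\}$, then the $\xi_j$ are the digits of $\tau$ in base $Q$.

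2. For each $j$, evaluate at $2\xi_j$ the table $a\mapsto a\bmod2$, $0\le a\le2Q-2$. Let $G$ be the sum of the results. On $\Gamma$, we have $G=2\sum_j\mathrm{dist}(\xi_j,\mathbf Z)$.

3. For each $T$, evaluate at $\theta_T$ the $d+d^2$ tables on $\{0,\dots,Q^w-1\}$ that give the entries of $u(\chi_T(\cdot))$ and their pairwise products.

The dimension $m=1+4t+2J(d+d^2)$ is constant.

*The tests.* Expanding the squares in (3.3) and substituting the results of step 3 gives an integral affine function $\hat E_{z,\nu}(y)$. With $M=Jq^2Q^w$, the tests are

$$2\big(\hat E_{z,\nu}(y)+MG(y)\big)\ge1\qquad\text{for all }z\text{ and }\nu.\tag{3.4}$$

Since $|V|^J\le Q$ and every table has at most $Q^w$ kinks, (a) and the time bound follow.

We next verify (b). Each $y_i$ with $i\ge1$ has an inequality in which it is the last variable. The first table has a kink, so two of its inequalities have normals differing by a nonzero multiple of the unit vector for $y_0$. Hence the rank is $m$. A coordinate $f^+$ from step 2 occurs in no later argument. Raising it keeps a point in $P_0$ and eventually satisfies all tests, so $P\ne\varnothing$. Each evaluation in step 1 divides each existing interval of linearity into at most $2Q+1$ intervals. On each of the resulting intervals, all arguments in steps 2 and 3 are affine in $\tau$. Thus $K\le(2Q+1)^t(1+mQ^w)$.

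It remains to prove (c). If $E_{z,\nu}(\xi)=0$, then (3.4) fails at $\Gamma(\tau)$, where $\tau$ is the integer with digits $\xi$. Suppose instead that the formula is unsatisfiable. Take any point $y$ of $\Gamma$, and round its vector $\xi$ to a nearest integral vector $\xi'$. Rounding changes each $\theta_T$ by at most $Q^wG(y)$. On $\Gamma$, the term of $\hat E_{z,\nu}$ belonging to $T$ is a function of $\theta_T$ that interpolates values in $[0,q^2)$ at consecutive integers. It is therefore $q^2$-Lipschitz. Consequently

$$\hat E_{z,\nu}(y)+MG(y)\ge E_{z,\nu}(\xi')\ge1,$$

and (3.4) holds strictly. □

**PROOF OF THEOREM 3.1.** We may assume that $\varepsilon\le\min\{1,\gamma\}$. Put

$$\mu=\frac\gamma{1+\gamma},\qquad\delta=\frac\varepsilon{2(1+\gamma)},\qquad\rho=\frac\delta{1+\gamma}.$$

Take $w$ and $\kappa$ from Proposition 2.2. Choose $t\ge w$ with $2w/t<\rho\min\{1,\gamma\}$, and take $m$ from Lemma 3.3. Suppose that an algorithm as in the theorem exists for this $m$.

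Given a formula, let $n=2^{\lceil(1-\mu+\rho)R\rceil}$. Since $Q^t\le N^\gamma$ and $Q\le2^{R/t}$,

$$Q^w+NQ=o(n),\qquad Q^{t+2w}=o(n^\gamma).$$

Apply Lemma 3.3, and add copies of the test $0\le1$ until there are $n$ inequalities. Form the nondegenerate instances $\tilde I$ and $\tilde I_0$ of Lemma 3.2. Their data have $O(R)=O(\log n)$ bits. Trace $\tilde I_0$ by pivoting, from a starting basis found by [16]. This takes $O(Q^{t+2w})$ operations.

Now run the supposed algorithm on $\tilde I$, and stop it if it exceeds its time bound. If the formula is unsatisfiable, then $\tilde\varphi=\tilde\varphi_0$ has at most $n^\gamma$ pieces, so the algorithm finishes and returns $\tilde\varphi_0$. If the formula is satisfiable, the algorithm is either stopped or returns a different function. We have thus decided satisfiability in time $n^{1+\gamma-\varepsilon}2^{o(R)}$. Because

$$(1-\mu+\rho)(1+\gamma-\varepsilon)=1-\delta-\rho\varepsilon,$$

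this contradicts Proposition 2.2. □

It follows that neither factor in $kZ$ can be improved, even at a polynomial price elsewhere.

**COROLLARY 3.1.** *Assume SETH. There are no $\varepsilon\in(0,1)$, constant $C>0$, and function $f$ such that all nondegenerate instances can be traced in time $f(m)\,(kn^{1-\varepsilon}+k^{1-\varepsilon}n^C)\,\ell^{O(1)}$.*

**PROOF.** We may take $\varepsilon$ rational. For rational $\gamma\ge C/\varepsilon$ and $k\le n^\gamma$, both terms are at most $n^{1+\gamma-\varepsilon}$. Apply Theorem 3.1. □

## 4. A Lower Bound for Network Problems

In this section $\varphi(\lambda)$ is the minimum cost of an $s$–$t$ flow of value $\lambda$ in a network with $n$ arcs and nonnegative integral costs and capacities. With slack variables, this is a problem $(P_\lambda)$. Each piece can be found by one shortest path computation and one maximum flow computation. By [5], the curve can therefore be traced in time $kn^{1+o(1)}\ell^{O(1)}$.

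Our circuits consist of NOT gates and binary AND and OR gates. The following theorem needs no complexity assumption.

**THEOREM 4.1.** *Let $C$ be a circuit with $r$ inputs, $g$ gates, and depth $h$. There is a network with $O(r+g)$ arcs and $\ell=O((r+h)\log(r+g+1))$, constructible in time $(r+g)\ell^{O(1)}$, and an enumeration $x(0),\dots,x(2^r-1)$ of $\{0,1\}^r$ such that:*

(a) *$\varphi$ has at most $2^{r+2}$ pieces.*

(b) *For each $j$, the function $\varphi(\lambda)-(2^r+2j+\frac12)\lambda$ has a unique minimizer. This minimizer is an integral breakpoint, and it is odd if and only if $C(x(j))=1$.*

The construction combines a counter of the kind used in [22] and [7] with the idea of Goldschlager, Shaw, and Staples [11] of reading one circuit value from the parity of a flow. The node potentials carry out both the counting and the evaluation. The arcs for the circuit have cost zero, which keeps the bound in (a) independent of $g$.

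Starting from $s$ and $t$, we add nodes one at a time. Each new node $v$ has one or two earlier nodes as *inputs*, an integral *offset* $\kappa_v\ge0$, and one of two types.

- A *max node* has a bias arc $(s,v)$ and an input arc $(v,a)$ for each input $a$.
- A *min node* has a bias arc $(v,t)$ and an input arc $(a,v)$ for each input $a$.

The bias arc has cost $0$ and capacity $w_v$. The input arcs have cost $\kappa_v$ and capacity $2w_v$. The weights are defined in reverse order by $w_v=2+2\sum w_{v'}$, where the sum runs over the nodes $v'$ having $v$ as an input. Finally, one *readout arc* of cost $0$ and capacity $1$ joins two of the new nodes.

For $\sigma>0$, let $\pi_s=-\sigma$ and $\pi_t=\sigma$. Let $\pi_v=\max_a\pi_a-\kappa_v$ at a max node and $\pi_v=\min_a\pi_a+\kappa_v$ at a min node, where $a$ ranges over the inputs. The reduced cost of an arc $(a,a')$ is its cost plus $\pi_a-\pi_{a'}$.

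**LEMMA 4.1.** *Suppose that $|\pi_v|<\sigma$ at every new node. Then some integral $s$–$t$ flow saturates all arcs of negative reduced cost and vanishes on all arcs of positive reduced cost. Its value minimizes $\varphi(\lambda)-2\sigma\lambda$.*

**PROOF.** Bias arcs have negative reduced cost, and we saturate them. We saturate the readout arc if its reduced cost is negative, and leave it empty otherwise. Input arcs have nonnegative reduced cost, and each new node has one whose reduced cost is zero. We select one such arc for each node and leave the other input arcs empty.

Process the new nodes in reverse order. When $v$ is reached, the readout arc and the input arcs of later nodes carry at most $1+2\sum w_{v'}<w_v$ units into or out of $v$. The bias arc of $v$ carries $w_v$ units. Conservation at $v$ therefore prescribes an integral flow between $0$ and $2w_v$ on its selected arc, which is within capacity.

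For any flow of value $\lambda$, the total reduced cost equals the cost minus $2\sigma\lambda$. The flow just constructed minimizes this quantity arc by arc. □

**PROOF OF THEOREM 4.1.** We create the nodes in pairs $(v,\bar v)$ with $\pi_{\bar v}=-\pi_v$. Let $v_1$ be a max node with input $t$ and let $\bar v_1$ be a min node with input $s$, both with offset $2^r$. For $1\le i<r$, let $v_{i+1}$ be a max node and $\bar v_{i+1}$ a min node, both with inputs $v_i,\bar v_i$ and offset $2^{r-i-1}$.

The pair $(v_i,\bar v_i)$ represents the $i$th input of $C$. The OR of pairs $(a,\bar a)$ and $(a',\bar a')$ is the pair formed by a max node on $a,a'$ and a min node on $\bar a,\bar a'$, both with offset zero. For AND the two types are exchanged, and NOT reverses a pair. If $(o,\bar o)$ represents the output, the readout arc is $(\bar o,o)$. There are at most $r+h$ levels of new nodes, and the largest weight grows by a factor $O(r+g)$ per level. This gives the bounds on size and time.

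Each slope of $\varphi$ is the cost of a simple augmenting path. It is therefore an integer between $0$ and the sum of all arc costs. This sum is

$$2\cdot2^r+4\sum_{i=1}^{r-1}2^{r-i-1}<2^{r+2},$$

which proves (a).

For (b), take $\sigma=2^{r-1}+j+\frac14$ and write $z_i=\pi_{v_i}$. Then

$$z_1=j+\tfrac14-2^{r-1},\qquad z_{i+1}=|z_i|-2^{r-i-1}.$$

Every potential is congruent to $\pm\frac14$ modulo 1, and induction gives $0<|z_i|<2^{r-i}$. Every new node has potential $\pm z_i$ for some $i$, so Lemma 4.1 applies.

Define $x(j)_i=1$ if $z_i>0$, and $x(j)_i=0$ otherwise. If $x(j)=x(j')$, then $|j-j'|=|z_1-z_1'|=\dots=|z_r-z_r'|<1$. Hence $j\mapsto x(j)$ is a bijection. By induction over the gates, $\pi_o>0$ if and only if $C(x(j))=1$. So the flow of Lemma 4.1 carries $C(x(j))$ units on the readout arc.

Let $\lambda$ be the value of this flow. Since $2\sigma=2^r+2j+\frac12$ is not a slope of $\varphi$, this $\lambda$ is the unique minimizer in (b), and it is a breakpoint. Consider the cut that separates the potentials congruent to $-\frac14$ from those congruent to $\frac14$. It separates $s$ from $t$, and $o$ from $\bar o$. Every arc across it has nonzero reduced cost, and so is empty or saturated. All capacities except that of the readout arc are even. Hence $\lambda\equiv C(x(j))\pmod2$. □

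**COROLLARY 4.1.** *Suppose that, for some rational $\gamma,\varepsilon>0$, networks with $k\le n^\gamma$ can be traced in time $n^{1+\gamma-\varepsilon}\ell^{O(1)}$. Then, for some $\delta>0$, satisfiability of circuits with $R$ inputs and $S\ge R$ gates can be decided in time $2^{(1-\delta)R}S^{O(1)}$.*

**PROOF.** Assume $\varepsilon\le\min\{1,\gamma\}$. Put $N=2^{R/(1+\gamma)}$ and $r=\lfloor\gamma R/(1+\gamma)\rfloor$. Fix the last $R-r$ inputs in all possible ways, and join the resulting circuits by a balanced tree of OR gates. The new circuit has $r$ inputs, $O(NS)$ gates, and depth $O(S)$. It is satisfiable exactly when the original one is.

Apply Theorem 4.1, first adding unused gates if necessary, so that $n=O(NS)$ and $n^\gamma\ge4N^\gamma\ge k$. Here $\ell=S^{O(1)}$. Tracing the network takes time $N^{1+\gamma-\varepsilon}S^{O(1)}$, and one pass through the output gives the truth table. Take $\delta=\varepsilon/(1+\gamma)$. □

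The conclusion of Corollary 4.1 would refute SETH. By [20], it would also prove that NEXP does not have circuits of polynomial size.

## 5. An Algorithm for Nondegenerate Problems

The lower bounds charge about $n$ operations to a breakpoint, whereas an ordinary pivot takes $O(mn)$. Dynamic matrix data structures reduce the cost of a pivot, to $O(n^{1.53})$ when $m$ and $n$ are comparable [4]. We use a different source of savings: the parametric path can be entered at many points and followed from all of them at once.

**THEOREM 5.1.** *For every $\varepsilon>0$, a nondegenerate instance can be traced with $O(k(n^{1+\varepsilon}+m^2))$ arithmetic operations on numbers of $(m\ell\log n)^{O(1)}$ bits, plus time $(n\ell)^{O(1)}$. The last exponent depends on $\varepsilon$.*

We need a theorem of Lotti and Romani.

**PROPOSITION 5.1** [14]. *For every $\varepsilon>0$ there is an integer $C$ such that an $n^C\times n$ matrix can be multiplied by an $n\times n$ matrix with $O(n^{C+1+\varepsilon})$ arithmetic operations.*

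The multiplication is a recursion of depth $O(\log n)$ on a fixed bilinear algorithm over the rationals. On integral input it lengthens the numbers by $O(\log n)$ bits.

**PROOF OF THEOREM 5.1.** Let $p=n^C$ and $\Delta=m!\,2^{m\ell}$. By Cramer's rule, each breakpoint is a quotient of integers of absolute value at most $\Delta$. Thus the breakpoints lie in $[-\Delta,\Delta]$ and are at least $\Delta^{-2}$ apart.

A *task* is an interval $[\lambda',\lambda'']$, together with the basis $B$ of the piece immediately to the right of $\lambda'$, the inverse of $A_B$, and the reduced costs. By [1, Section 4], a task can be set up from its interval in polynomial time. We compute $\alpha$ and $\beta$ by linear programming and begin with the single task $[\alpha,\beta]\cap[-\Delta-1,\Delta+1]$.

A *step* of a task records the current piece and finds its right end from $A_B^{-1}b$ and $A_B^{-1}\bar b$. If this end is at least $\lambda''$, the task finishes. Otherwise the step moves $\lambda'$ to that end and makes a dual simplex pivot. By nondegeneracy and Proposition 2.1, consecutive bases differ in one column and neither ratio test has a tie. So the pivot yields the basis of the next piece.

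A step needs the product of one row of $A_B^{-1}$ with $A$. We scale this row by $\det A_B$ to make it integral. The rest of the step takes $O(m^2+n)$ operations.

A *round* makes one step in every unfinished task. If there are at most $2p$ tasks, we stack their rows and multiply by $A$ using Proposition 5.1, padding with zeros since $m\le n$. The round then takes $O(p(n^{1+\varepsilon}+m^2))$ operations.

A *split* bisects the interval of every unfinished task. Let $H=O(\log(2\Delta))$ be the least integer with $2^{-H}(2\Delta+2)<\Delta^{-2}$. As long as tasks remain, we perform a split if there are fewer than $p$ tasks and fewer than $H$ splits have been made. Otherwise we perform a round.

There are always fewer than $2p$ tasks, and the splits add at most $Hp$ tasks in all. Each endpoint results from at most $H$ averagings and has $O(H\log(2\Delta))$ bits. Setting up all tasks therefore takes polynomial time.

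Every step either finishes a task or passes a breakpoint that no other step passes. Hence there are at most $k+Hp+1$ steps. A round with fewer than $p$ tasks can occur only after the $H$th split. By then each task contains at most one breakpoint, so at most two rounds remain. The number of rounds is thus at most $(k+Hp+1)/p+2$, and they take

$$O\big((k+Hp)(n^{1+\varepsilon}+m^2)\big)$$

operations. Finally, we concatenate the records of the tasks from left to right and delete repeated pieces. □

**COROLLARY 5.1.** *For nondegenerate instances with $m\le\sqrt n$, consider algorithms that use $O(kn^\theta)$ operations on numbers of $(m\ell\log n)^{O(1)}$ bits, plus polynomial time. Such an algorithm exists for every $\theta>1$. Under SETH, none exists for $\theta<1$.*

**PROOF.** The first claim follows from Theorem 5.1. Instances with $n<m^2$ can be traced in time $f(m)\ell^{O(1)}$ for some $f$, so the second follows from Corollary 3.1. □

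## 6. Remarks

(1) The number of rows in Theorem 3.1 must grow as $\varepsilon$ decreases. For fixed $m$, the data structure of Matoušek [15] solves each problem $(D_\lambda)$ with $n^{1-\Omega(1/m)}$ operations after nearly linear preprocessing.

(2) Both reductions are deterministic and call the tracing algorithm once. They therefore apply to randomized algorithms under the randomized forms of the hypotheses. Proposition 2.3 is needed for Theorem 3.1 and its consequences, but not for Section 4 or Theorem 5.1.

(3) We have shown that $kZ$ is conditionally optimal on two classes for which $Z$ is almost linear in $n$. Theorem 5.1 shows that it is not optimal on every class. The cost of a breakpoint for dense problems with $m$ comparable to $n$ is not determined here.

(4) At a degenerate breakpoint, the algorithm of [1] optimizes over a dual face that may have large dimension, and one product with $A$ no longer suffices. We leave open whether degenerate problems can also be traced with $n^{1+\varepsilon}+(m\ell)^{O(1)}$ operations per breakpoint after polynomial preprocessing.
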